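# Groups of maximal leverage and the breakdown point of ℓ₁-type M-estimators at equispaced designs

Claude

*Autonomous unpublished manuscript*

ABSTRACT: For a fixed design $X$, the ℓ₁ leverage $m(E,X)$ measures how far a group $E$ of observations can control the ℓ₁ fit. We ask which group of a given size has the largest leverage, and answer this for designs with one observation at each of $N$ equispaced points. In polynomial regression with $p\ge2$ parameters and groups of size at most $N-p$, the maximizers are exactly the two blocks at the ends of the design. In trigonometric regression, blocks of consecutive points are maximizers. We deduce that the number $\mathcal M(X)$ of response outliers needed to break down an ℓ₁-type M-estimator is $\lceil N\sin^2(\pi/(2p+2))\rceil$ or one less in the polynomial case. In the trigonometric case it is exactly $\lceil N/(p+1)\rceil$, and no design with $N$ observations does better. These formulas hold for all $N\ge p$.

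KEYWORDS: Breakdown point; Group leverage; Equispaced design; Optimum design; ℓ₁-estimator

## 1 Introduction

Let $y=X\beta+\varepsilon$ be a linear model whose $N\times p$ design matrix has rank $p$ and rows $x_1^\top,\dots,x_N^\top$. For $E\subseteq\{1,\dots,N\}$, put

$$m(E,X)=\max_{\beta\ne0}\frac{\sum_{n\in E}|x_n^\top\beta|}{\sum_{n=1}^N|x_n^\top\beta|},\qquad \mathcal M(X)=\min\{\operatorname{card}E: m(E,X)\ge 1/2\}.$$

The first quantity is the leverage of the group $E$ in the sense of Ellis and Morgenthaler (1992). When outliers affect only the response, $\mathcal M(X)/N$ is the breakdown point of ℓ₁-type M-estimators, such as the ℓ₁-estimator and Huber's estimator; see He et al. (1990) and Mizera and Müller (1999). Following Mizera and Müller (2001), we call $E$ *strategic* if $m(E,X)\ge1/2$.

Mizera and Müller (2001) computed $\mathcal M(X)$ by enumeration. For quadratic regression at 20 equispaced points, their program returned the last three points as a smallest strategic set. This raises a question: in a finite equispaced design, can a scattered group, or a block in the interior, ever have more leverage than an end block of the same size?

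We study two designs, each with one observation at $t=1,\dots,N$, where $N\ge p$ and $d\ge1$:

- the *polynomial design*, with $p=d+1$ and $x_t=(1,t,\dots,t^d)^\top$;
- the *trigonometric design*, with $p=2d+1$ and regressors $1,\cos(2\pi jt/N),\sin(2\pi jt/N)$ for $j=1,\dots,d$.

An affine change of $t$ reduces any equispaced polynomial design to the first one. In both designs, every group of more than $N-p$ points has leverage 1. Theorem 1 treats all smaller sizes. Theorems 2 and 3 then give

$$\lceil\rho N\rceil-1\le\mathcal M(X)\le\lceil\rho N\rceil,\qquad \rho=\sin^2\frac{\pi}{2p+2},\tag{1.1}$$

for the polynomial design, and $\mathcal M(X)=\lceil N/(p+1)\rceil$ for the trigonometric design. The latter value is the largest possible among all $N$-point designs for that model. For comparison, the classical argument of Donoho and Stark (1989) gives $\mathcal M(X)\ge N/(2p)$ there.

The closest earlier work concerns integrals instead of finite designs. Benyamini et al. (2012) and Nakatsukasa and Townsend (2019) bounded the measure of a set that carries half of the $L_1$ norm of an algebraic polynomial. Malykhin and Ryutin (2014) studied the trigonometric problem. Abreu and Speckbacher (2026) proved that intervals maximize $L_2$ concentration in the Paley–Wiener space and in several spaces of polynomials. Their method of *relative translations* was adapted to $L_1$ on the circle by Areshidze (2026), and to $L_q$ norms on the circle by Gorbachev and Tikhonov (2026).

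Passing to Riemann sums in Theorem 1(b) recovers the optimality of arcs proved by Areshidze, without the equality cases. In the other direction, a threshold for integrals need not hold at a finite design, as Example 1 shows.

The idea of moving a gap of $E$ together with the zeros inside it is due to Abreu and Speckbacher. Their proof differentiates twice with respect to the displacement. At a finite design the displacement is a whole step, and its cost is no longer negligible. We compute this cost exactly by linear programming duality. Two further arguments are needed for the polynomial design: a cyclic rearrangement that excludes interior blocks, and a doubling of the design that makes (1.1) uniform in $p$.

## 2 Groups of maximal leverage

Write $D=\{1,\dots,N\}$, and let $\mathcal F$ be the $p$-dimensional space of regression functions. In the trigonometric case, indices are read modulo $N$ and sums run over one period.

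Put $\sigma(t)=t$ in the polynomial case and $\sigma(t)=\sin(\pi t/N)$ in the trigonometric case. For a set $Z\subset D$ of $p-1$ points, the elements of $\mathcal F$ that vanish on $Z$ are the multiples of

$$f(t)=\prod_{z\in Z}\sigma(t-z).\tag{2.1}$$

We use Proposition 2 of Mizera and Müller (2001): the maximum defining $m(E,X)$ is attained at some $\beta$ orthogonal to $p-1$ linearly independent rows of $X$. For our designs, it is thus attained at a function of the form (2.1).

Fix $1\le k\le N-p$, and let $\lambda$ be the largest value of $m(E,X)$ over sets of $k$ points. A nonzero element of $\mathcal F$ has at most $p-1$ zeros in $D$, so $0<\lambda<1$.

Call $(E,f)$ an *extremal pair* if $\operatorname{card}E=k$, $f$ has the form (2.1), and $\sum_E|f|=\lambda\sum_D|f|$. Every maximizing set belongs to such a pair. In an extremal pair, $E$ carries $k$ largest values of $|f|$, since otherwise an exchange of points would increase the ratio. As $f$ has more than $k$ nonzero values, $E\cap Z=\emptyset$.

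Call a weight function *admissible* if it equals $1_{E'}-\lambda1_{D'}$, where $D'$ consists of $N$ consecutive integers and $E'\subset D'$ has $k$ points. Since $\mathcal F$ is translation invariant,

$$\sum_t w(t)|g(t)|\le0\qquad\text{for all admissible } w \text{ and all } g\in\mathcal F.\tag{2.2}$$

Let $(E,f)$ be an extremal pair, and put $u=1_E-\lambda1_D$.

**Proposition 1** *There are numbers $\eta_z\in[-\lambda,\lambda]$, $z\in Z$, such that every $g\in\mathcal F$ with $fg\ge0$ on $D$ satisfies*

$$\sum_tu(t)|g(t)|=-\sum_{z\in Z}\bigl(\lambda|g(z)|-\eta_zg(z)\bigr).$$

*Proof.* The linear functional $g\mapsto\sum_{t\notin Z}u(t)\operatorname{sign}(f(t))\,g(t)$ vanishes at $f$, and hence on all elements of $\mathcal F$ that vanish on $Z$. It therefore equals $\sum_Z\eta_zg(z)$ for some numbers $\eta_z$. Since $u=-\lambda$ on $Z$, the identity follows.

Now take $g\in\mathcal F$ equal to 1 at $z$ and to 0 on the rest of $Z$. For small $\epsilon$ of either sign, (2.2) gives $0\ge\sum u|f+\epsilon g|=\epsilon\eta_z-\lambda|\epsilon|$. Thus $|\eta_z|\le\lambda$. □

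Suppose that $E$ consists of $s$ maximal runs of consecutive points. The *gaps* $G_i=\{a_i,\dots,b_i\}$ are the pieces of $D\setminus E$ that these runs separate. In the trigonometric case they are $G_1,\dots,G_s$. In the polynomial case they are $G_0,\dots,G_s$, with $a_0=1$ and $b_s=N$; here the two outer gaps may be empty, with $b_0=0$ or $a_s=N+1$. The sets $J_i=\{a_i,\dots,b_i+1\}$ are disjoint, and $u(t-1)=u(t)$ outside their union.

For a set $I$ of gap indices, we move the selected gaps one step to the right:

- $u_I(t)=u(t-1)$ on $\bigcup_{i\in I}J_i$, and $u_I(t)=u(t)$ elsewhere;
- $f_I$ is obtained from (2.1) by replacing $z$ with $z+1$ for each zero in a selected gap.

The zeros of $f_I$ are again distinct. Let $Z_I'$ be the set of zeros that do not move, and put

$$R_I(t)=\prod_{z\in Z_I'}\frac{\sigma(t-z)}{\sigma(t-1-z)}.$$

Each factor equals $1+1/(t-1-z)$ in the polynomial case, and $\cos(\pi/N)+\sin(\pi/N)\cot(\pi(t-1-z)/N)$ in the trigonometric case. If $i\in I$ and $t\in J_i$, then neither $t$ nor $t-1$ lies in another gap. Consequently, on $J_i$ the function $R_I$ is positive and nonincreasing, and

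$$f_I(t)=f(t-1)R_I(t).\tag{2.3}$$

**Proposition 2** *There are numbers $\tau_i$, independent of $I$, such that $\sum_i\tau_i=0$ and, for every $I$,*

$$\sum_tu_I(t)|f_I(t)|\ge\sum_{i\in I}\tau_iR_I(a_i).\tag{2.4}$$

*Proof.* For integers $t$ and $z$ we have $\sigma(t-z)\sigma(t-z-1)\ge0$. Hence $ff_I\ge0$ on $D$, and Proposition 1 applies to $f_I$. Put

$$c_z=\lambda|f(z-1)|-\eta_zf(z-1)\ge0\quad(z\in Z),$$

and $c_t=0$ for $t\notin Z$. Define

$$\nu(t)=\bigl(u(t-1)-u(t)\bigr)|f(t-1)|-c_t.$$

Since $f_I$ vanishes on $Z_I'$, Proposition 1 and (2.3) give the exact formula

$$\sum_tu_I(t)|f_I(t)|=\sum_{i\in I}\sum_{t\in J_i}\nu(t)R_I(t).\tag{2.5}$$

Let $\tau_i=\sum_{J_i}\nu$. If $I$ contains all gaps, then $R_I=1$ and the left side of (2.5) is $\sum u(t-1)|f(t-1)|=0$. Thus $\sum\tau_i=0$.

For $t\in J_i$ other than $a_i$, we have $u(t-1)=-\lambda\le u(t)$, so $\nu(t)\le0$. For these $t$ also $R_I(t)\le R_I(a_i)$, so $\nu(t)R_I(t)\ge\nu(t)R_I(a_i)$. Now (2.4) follows from (2.5). □

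**Theorem 1** *Let $1\le k\le N-p$.*

*(a) For the polynomial design, the maximum of $m(E,X)$ over sets of $k$ points is attained at $\{1,\dots,k\}$ and $\{N-k+1,\dots,N\}$, and at no other set.*

*(b) For the trigonometric design, the maximum is attained at every block of $k$ cyclically consecutive points.*

*Proof.* We begin with (b). Among the extremal pairs with the smallest $s$, choose one whose shortest run is as short as possible. Suppose that $s\ge2$.

Each $u_{\{i\}}$ is admissible: it corresponds to replacing the point $b_i+1$ of $E$ by $a_i$. By (2.2) and (2.4), $\tau_i\le0$ for all $i$. Their sum is zero, so all $\tau_i$ vanish. Using (2.2) and (2.4) again, we see that moving any single gap produces another extremal pair.

Move the gap that precedes a shortest run. That run becomes shorter or disappears, contrary to our choice. Thus $s=1$, and (b) follows by rotation.

For (a), let $(E,f)$ be any extremal pair.

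*Step 1: $E$ is a single run.* Suppose that $s\ge2$. For $0<i<s$, the weight $u_{\{i\}}$ is admissible, so $\tau_i\le0$. Next,

$$u_{\{0\}}=1_{E\setminus\{\min E\}}-\lambda1_{\{2,\dots,N\}}$$

becomes admissible when $1-\lambda$ is added at $t=1$. All zeros of $f_{\{0\}}$ are at least 2, so (2.2) gives

$$\sum u_{\{0\}}|f_{\{0\}}|\le-(1-\lambda)|f_{\{0\}}(1)|<0.$$

Hence $\tau_0<0$. Since the $\tau_i$ sum to zero, we obtain $\tau_0+\tau_s\ge0$ and $\tau_s>0$.

The gap $G_1$ contains a zero of $f$. Otherwise $\log|f|$ would be strictly concave on $[a_1-1,b_1+1]$, and $|f(a_1)|$ would exceed the value of $|f|$ at one of the two endpoints. This is impossible because both endpoints belong to $E$.

Take $I=\{0,s\}$. Then $Z_I'$ is nonempty and lies in $[2,a_s-2]$, so $R_I(1)<1<R_I(a_s)$. The weight $u_I$ is admissible, with $D'=\{2,\dots,N+1\}$ and with $\min E$ replaced by $\max E+1$. Therefore

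$$0\ge\tau_0R_I(1)+\tau_sR_I(a_s)>\tau_0+\tau_s\ge0,$$

a contradiction.

*Step 2: the run is at an end.* Suppose that $E=\{a+1,\dots,a+k\}$ and that both $G_0$ and $G_1$ are nonempty. Write $f=\phi\psi$, where $\phi$ collects the factors with zeros in $G_0$ and $\psi$ those with zeros in $G_1$.

Neither factor is constant. For if $\phi$ were constant, then $|f(1)|>|f(a+1)|$, although $1\notin E$; the other case is symmetric. Put

$$A=\sum_{G_0}|\phi|,\qquad U=\sum_E|\phi|,\qquad B=\sum_{G_1}|\psi|,\qquad V=\sum_E|\psi|.$$

We have $U,V>0$, and $A+B>0$ because $\lambda<1$. The values of $|\psi|$ on $G_0$ strictly exceed its values on $E$. Likewise, the values of $|\phi|$ on $G_1$ strictly exceed its values on $E$. Hence

$$\frac{1-\lambda}{\lambda}=\frac{\sum_{G_0}|f|+\sum_{G_1}|f|}{\sum_E|f|}>\frac AU+\frac BV.\tag{2.6}$$

Now move $G_0$, with its zeros, to the far side of $G_1$. That is, put

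$$g(t)=\phi(t-N)\psi(t),\qquad H=G_1\cup(G_0+N).$$

Both $E\cup H$ and $H\cup(E+N)$ consist of $N$ consecutive integers. Let $\gamma=|\phi(a+k-N)|$ and $\delta=|\psi(N+a+1)|$; both are positive. Since $|\phi(t-N)|$ decreases for $t\le N$ and $|\psi(t)|$ increases for $t\ge N$,

$$\sum_H|g|\le\gamma B+\delta A,\qquad\sum_E|g|\ge\gamma V,\qquad\sum_{E+N}|g|\ge\delta U.$$

Let $W$ be the larger of the last two sums. By (2.6),

$$\frac{\sum_H|g|}{W}\le\frac BV+\frac AU<\frac{1-\lambda}\lambda.$$

This contradicts (2.2), applied with $E'=E$ or $E'=E+N$.

Thus every maximizer is an end block. By reflection, both end blocks are maximizers. □

The proof also shows that the leverage of a maximizing block is attained by a function (2.1) whose zeros are outside the block. This function has constant sign on the block.

## 3 The value of $\mathcal M(X)$ in polynomial regression

In this section we relabel the design points as $0,\dots,N-1$. Call $(N,k)$ *strategic* if the first $k$ of these points form a strategic set. By Theorem 1, $\mathcal M(X)$ is the least such $k$.

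If $(N,k)$ is strategic, there is a polynomial $f$ of degree $p-1$, with $p-1$ distinct integer zeros all at least $k$, that is positive for $t<k$ and satisfies

$$\Delta(f):=\sum_{t=0}^{k-1}f(t)-\sum_{t=k}^{N-1}|f(t)|\ge0.\tag{3.1}$$

For $k\le N-p$ this follows from Section 2. For larger $k$, take the zeros $k,\dots,k+p-2$.

The next result compares designs of different sizes while keeping the ratio $(k+1)/N$ fixed.

**Proposition 3** *Let $N\ge p$, $k\ge1$ and $2(k+1)\le N$. If $(N,k)$ is strategic, then so is $(2N,2k+1)$.*

*Proof.* Start with a polynomial as in (3.1). As $j\to\infty$, we have $\Delta(f(\cdot-j))/f(-j)\to2k-N<0$. After replacing $f$ by a translate to the right, we may therefore assume that

$$\Delta(f)\ge0>\Delta(f(\cdot-1))=\Delta(f)+f(-1)-2f(k-1)+|f(N-1)|.$$

Normalize so that $f(k-1)=1$. Then $f(-1)<2$.

Let $z_1$ be the first zero of $f$. On $(-\infty,z_1]$, the polynomial $f$ is nonnegative and convex. Compare it with the line $\ell(t)=(2k-1-t)/k$, which has $\ell(-1)=2$ and $\ell(k-1)=1$. Convexity gives $f\le\ell$ on $[-1,k-1]$ and $f>\ell$ on $(k-1,z_1]$. In particular $z_1>2k-1$, and so $z_1\ge2k$. It follows that

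$$f(k)\ge1-\frac1k,\qquad f(k-i)-f(k+i)\le\frac{2i}k\quad(1\le i\le k).\tag{3.2}$$

For $k=1$ we need a better bound. In this case all zeros satisfy $z\ge2$, so $1-1/z\ge(1+1/z)^{-2}$. Multiplying over the zeros gives

$$f(1)\ge f(-1)^{-2}>1/4,\qquad\text{while } f(0)=1 \text{ and } f(2)\ge0.\tag{3.3}$$

We now use hypergeometric degree elevation. Choose uniformly at random $N$ elements $S_0<\dots<S_{N-1}$ of $\{0,\dots,2N-1\}$, and put

$$g(y)=\sum_{t=0}^{N-1}f(t)\,P(S_t=y).$$

Each $y$ is chosen with probability $1/2$. Given that it is chosen, the number of chosen elements below it is hypergeometric, with $j$-th factorial moment $(y)_j(N-1)_j/(2N-1)_j$; here $(y)_j$ is the falling factorial. Hence $g$ agrees on $\{0,\dots,2N-1\}$ with a polynomial of degree exactly $p-1$. Moreover,

$$\sum_{y=0}^{2N-1}|g(y)|\le\sum_{t=0}^{N-1}|f(t)|.$$

In view of (3.1), it remains to show that $\sum_{y\le2k}g(y)\ge\sum_{t<k}f(t)$.

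Let $Y$ be the number of chosen elements among $0,\dots,2k$, and put $\pi_i=P(Y>k+i)$. The distribution of $Y$ is symmetric about $k+1/2$, and its variance is at most $(2k+1)/4$. Therefore

$$\sum_{i=1}^k2i\pi_i=\tfrac12\,\mathrm E\bigl[(Y-k)(Y-k-1)\bigr]=\tfrac12\bigl(\operatorname{Var}Y-\tfrac14\bigr)\le\frac k4.\tag{3.4}$$

Since $\sum_{y\le2k}g(y)=\sum_tf(t)P(Y>t)$, the same symmetry gives

$$\sum_{y\le2k}g(y)-\sum_{t<k}f(t)=\frac{f(k)}2-\sum_{i=1}^k\pi_i\bigl(f(k-i)-f(k+i)\bigr).$$

For $k\ge2$, the right side is at least $f(k)/2-1/4\ge0$, by (3.2) and (3.4). For $k=1$, (3.4) gives $\pi_1\le1/8$, and the right side is positive by (3.3). □

**Theorem 2** *For the polynomial design with $N\ge p\ge2$, and with $\rho=\sin^2(\pi/(2p+2))$,*

$$\lceil\rho N\rceil-1\le\mathcal M(X)\le\lceil\rho N\rceil.$$

*Proof.* Let $U_p$ be the Chebyshev polynomial of the second kind. We use the classical fact that $\operatorname{sign}U_p(1-2r/L)$ is orthogonal on $0\le r\le L$ to all polynomials of degree less than $p$; see Pinkus (1989). Its first sign change is at $r=\rho L$. Thus every such polynomial $F$ satisfies

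$$\int_0^{\rho L}F\le\int_{\rho L}^L|F|,\tag{3.5}$$

with equality for $F(r)=U_p(1-2r/L)/(\rho L-r)$.

For the upper bound, take this $F$ with $L=N$, and let $k=\lceil\rho N\rceil$. The function $f(t)=\int_t^{t+1}F$ is a polynomial of degree $p-1$, and

$$\sum_{t=0}^{k-1}f(t)-\sum_{t=k}^{N-1}|f(t)|\ge\int_0^kF-\int_k^N|F|=\int_{\rho N}^k(F+|F|)\ge0.$$

So $(N,k)$ is strategic.

For the lower bound, let $k=\mathcal M(X)$, and suppose that $\alpha=(k+1)/N<\rho$. Since $\rho\le1/4$, Proposition 3 can be applied repeatedly. It shows that $(2^jN,\,2^j(k+1)-1)$ is strategic for every $j$.

Choose polynomials $f_j$ satisfying (3.1) for these pairs, and normalize $r\mapsto f_j(2^jNr)$ to have supremum norm 1 on $[0,1]$. A subsequence converges uniformly to a nonzero polynomial $F$ of degree less than $p$. Passing to the limit in the Riemann sums, and then using (3.5) with $L=\alpha/\rho<1$, we obtain

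$$\int_\alpha^1|F|\le\int_0^\alpha F\le\int_\alpha^{\alpha/\rho}|F|<\int_\alpha^1|F|.$$

This contradiction shows that $\mathcal M(X)+1\ge\rho N$. □

**Example 1. Quadratic regression**

Here $\rho=0.1464\ldots$. For $N=20$ and $N=120$, Mizera and Müller (2001) found $\mathcal M(X)=3$ and $\mathcal M(X)=18$. Both equal $\lceil\rho N\rceil$.

The other value in Theorem 2 also occurs. At $t=1,\dots,7$, the polynomial $(t-4)(t-7)$ has absolute values $18,10,4,0,2,2,0$. The first point carries half of the total, so $\mathcal M(X)=1$, whereas $\lceil7\rho\rceil=2$. This design is broken by a fraction $1/7$ of outliers, which is less than $\rho$.

## 4 Optimum designs in trigonometric regression

On the basis of their examples, Mizera and Müller (2001) suggested that D-optimal designs also maximize $\mathcal M(X)$. In trigonometric regression, the equispaced design is D-optimal for every $N\ge p$ (Pukelsheim, 1993). We show that it does maximize $\mathcal M(X)$.

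**Theorem 3** *Let $p=2d+1\ge3$ and $N\ge p$. For trigonometric regression of order $d$, every design of rank $p$ with $N$ observations, repetitions allowed, satisfies*

$$\mathcal M(X)\le\Bigl\lceil\frac N{p+1}\Bigr\rceil.$$

*Equality holds for the equispaced design.*

*Proof. The upper bound.* Let the design angles be $0\le\theta_1\le\dots\le\theta_N<2\pi$. Put $\theta(y)=\theta_{\lceil y\rceil}$ for $0<y\le N$, and $\theta(0)=\theta_1$.

We apply the theorem of Hobby and Rice (1965) to the $p$ regressors composed with $\theta(y)$. It provides points $0=y_0\le y_1\le\dots\le y_{p+1}=N$ such that

$$\sum_{l=0}^p(-1)^l\int_{y_l}^{y_{l+1}}f(\theta(y))\,dy=0\tag{4.1}$$

for all trigonometric polynomials $f$ of order at most $d$.

Choose $j$ with $y_{j+1}-y_j\le N/(p+1)$. Let

$$f(\theta)=\prod_i\sin\frac{\theta-\theta(y_i)}2,$$

where $i$ runs over $\{1,\dots,p+1\}$ with $j$ and $j+1$ omitted; if $j=0$, we omit $1$ and $p+1$. There are $2d$ factors, so $f$ is a nonzero trigonometric polynomial of order $d$.

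For $y\in(y_l,y_{l+1})$, the factor with index $i$ is nonnegative if $i\le l$ and nonpositive if $i>l$. Hence $(-1)^lf(\theta(y))$ has one weak sign for $l=j$ and the opposite weak sign for all other $l$. By (4.1),

$$\int_{y_j}^{y_{j+1}}|f(\theta(y))|\,dy=\frac12\sum_{n=1}^N|f(\theta_n)|.$$

The left side is at most the sum of the $\lceil N/(p+1)\rceil$ largest values $|f(\theta_n)|$. This proves the upper bound.

*Equality.* Let $k=\lceil N/(p+1)\rceil-1$. We may assume that $k\ge1$. Put $N_0=k(p+1)$, so that $p+k\le N_0<N$. By Theorem 1(b), it suffices to show that a block of $k$ points is not strategic. After a rotation, the design points are $t\in\mathbb Z+(k+1)/2$, taken modulo $N$, and the block is $E=\{t:|t|<k/2\}$.

First consider the design with $N_0$ points. Let $h=\pm1$ alternate on successive blocks of $k$ points, starting with $E$. The function $h$ has period $2k$ and mean zero. Its frequencies are therefore nonzero multiples of $d+1$ modulo $N_0$, and $h$ is orthogonal to all regressors. The leverage of $E$ is attained by a function of constant sign on $E$. For this function, orthogonality to $h$ shows that $E$ carries at most half of the ℓ₁ norm. Hence

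$$E\text{ has leverage at most }1/2\text{ in the design with }N_0\text{ points.}\tag{4.2}$$

Now suppose that $E$ is strategic in the design with $N$ points. Take a maximizing function that is positive on $E$, and add its reflection about 0. This shows that $E$ is also strategic for the even submodel, which consists of polynomials of degree at most $d$ in $\cos(2\pi t/N)$. Proposition 2 of Mizera and Müller (2001), applied to this submodel, gives

$$f(t)=\prod_{j=1}^d\bigl(\cos(2\pi t/N)-c_j\bigr),\qquad c_j\in[-1,1],$$

such that $\sum_E|f|\ge\sum_{E^c}|f|$ and $\sum_E|f|>0$.

Put $\kappa=N/N_0>1$ and $c_*=\cos(\pi/\kappa)$. Define

$$\chi(c)=\cos(\kappa\arccos c)\ \text{ on }[c_*,1],\qquad \chi(c)=-1\ \text{ on }[-1,c_*].$$

The derivative $\chi'(\cos\theta)=\kappa\sin(\kappa\theta)/\sin\theta$ decreases strictly to zero on $0<\theta\le\pi/\kappa$, because $v\cot v$ decreases on $(0,\pi)$. Thus $\chi$ is nondecreasing and convex on $[-1,1]$, and strictly convex on $[c_*,1]$. Each difference quotient $(\chi(c)-\chi(c_j))/(c-c_j)$, extended by continuity, is therefore nonnegative and strictly increasing for $c\in[c_*,1]$.

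For $|t|\le N_0/2$ we have $\chi(\cos(2\pi t/N))=\cos(2\pi t/N_0)$. Consequently, on this range,

$$g(t):=\prod_{j=1}^d\bigl(\cos(2\pi t/N_0)-\chi(c_j)\bigr)=\omega(t)f(t),$$

where $\omega$ is nonnegative and strictly decreasing in $|t|$.

The points with $-N_0/2<t\le N_0/2$ form the design with $N_0$ points, and they are distinct modulo $N$. Let $C$ be the set of these points outside $E$. Then

$$\sum_E|g|>\omega(k/2)\sum_E|f|\ge\omega(k/2)\sum_C|f|\ge\sum_C|g|,$$

which contradicts (4.2). □

**Example 2. D-optimality alone is not sufficient**

In trigonometric regression, the design with two observations at each of $p$ equispaced points is also D-optimal. A regression function can vanish at all but one of these points, so $\mathcal M(X)=1$. With $2p$ distinct equispaced points, Theorem 3 gives $\mathcal M(X)=2$.

In quadratic regression on $[-1,1]$ with $N=120$, the D-optimal design has $\mathcal M(X)=20$. Take instead 30 observations at each of $\pm1$ and $\pm1/2$. If a nonzero quadratic vanishes at two of these four points, its absolute values at the other two are in the ratio $1:1$ or $2:1$. Half of the total then requires 30 or 23 observations, respectively. Hence $\mathcal M(X)=23$, and the D-optimal design does not maximize $\mathcal M(X)$ in this model.

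## 5 Consequences for leverage diagnostics

For the two designs considered here, no search over groups is needed. If $1\le k\le N-p$, the largest leverage of a group of $k$ observations is $1/(1+v_k)$, where

$$v_k=\min\Bigl\{\sum_{t=k+1}^N|f(t)|: f\in\mathcal F,\ \sum_{t=1}^kf(t)=1\Bigr\}.$$

This follows from Theorem 1 and the constant sign of the maximizing function on the block. Finding $v_k$ is a linear program.

For the polynomial design, Theorem 2 leaves at most two candidates for $\mathcal M(X)$, and one such program decides between them. A smallest strategic set can always be taken at either end. If $N>p$, the case $k=1$ of Theorem 1 shows that the two end points have strictly larger individual leverage than all other points.

Theorem 2 also gives a rule for the sample size. An ℓ₁-type fit withstands any $k$ response outliers if $\rho N>k+1$, and it can be broken by $k$ outliers if $\rho N\le k$. For large $p$, each tolerated outlier therefore costs about $4(p+1)^2/\pi^2$ observations in polynomial regression, against $p+1$ in trigonometric regression.

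The proof of Theorem 1 uses both the piecewise linearity of the ℓ₁ norm and the absence of repetitions. We have not settled the corresponding question for least squares leverage or for replicated designs.
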